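\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}[lemma]{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cL}{\mathcal{L}}

\title{Toeplitz Low-Rank Approximation Is Hard Without Extra Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Musco and Sheth showed that a positive semidefinite (PSD) Toeplitz matrix $T\in\mathbb{R}^{d\times d}$ can be approximated in sublinear time by a Toeplitz matrix whose error is nearly that of the best rank-$k$ approximation. Their output has rank $\poly(k,\log d)$. We prove that a substantial increase in rank is unavoidable, even for polynomial time algorithms.

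Assume the Exponential Time Hypothesis. For every $\eps>0$ there is a $c>0$ such that no algorithm running in time $d^{o(\log d/\log\log d)}$ can find a symmetric Toeplitz matrix of rank $k+k^{1-\eps}$ whose error is within a factor $d^{c}$ of the best PSD Toeplitz matrix of rank $k$. This holds in the Frobenius and spectral norms, for $k\le d^{\eps}$, and for PSD inputs with polynomially bounded integer entries. For general Toeplitz and Hankel matrices, real or complex, we rule out a polynomial factor in the spectral norm and every constant factor in the Frobenius norm. It follows that least squares fitting by $k$ complex exponentials has no constant factor approximation in polynomial time.

The proof has two main ingredients. One is a gadget on two adjacent Fourier frequencies that penalizes a rational function for taking a prescribed value. The other encodes a formula of size $N$ in the values of one integer polynomial, using only $O(\sqrt{N\log N})$ bits per value.
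\end{abstract}

\section{Introduction}

A matrix $T\in\C^{d\times d}$ is Toeplitz if $T_{n,n'}$ depends only on $n-n'$, and Hankel if it depends only on $n+n'$. Stationary signals have PSD Toeplitz covariance matrices, and impulse responses of linear systems give Hankel matrices. In both settings the rank is the order of the model: it counts sinusoids in the first and states in the second. Fitting a model of order $k$ to data therefore leads to the \emph{structure-preserving low-rank approximation} problem,
\begin{equation}\label{eq:problem}
\min\{\|T-X\| : X \text{ is Toeplitz and } \rank(X)\le k\}.
\end{equation}
When $T$ is a covariance matrix, $X$ is also required to be symmetric or PSD. Reversing the rows gives the Hankel version.

Without the Toeplitz constraint, the problem is solved by the truncated singular value decomposition $T_k$. For infinite Hankel operators in the spectral norm, it is solved by the theory of Adamyan, Arov and Krein \cite{AAK71,Glo84}. For finite matrices, there is a long line of heuristics, including alternating projections \cite{Cad88}, local optimization \cite{CFP03} and convex relaxation \cite{FPST13}. See \cite{GU22} for a survey.

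\subsection{Bicriteria algorithms for Toeplitz matrices.}

Recent work obtains provable guarantees by letting the rank grow. For PSD Toeplitz $T$, Kapralov et al.\ \cite{KLM23} find a symmetric Toeplitz $X$ with
\[
\|T-X\|_F\le(1+\eps)\|T-T_k\|_F+\delta\|T\|_F .
\]
Its rank is $k\log(1/\delta)/\eps$ up to logarithmic factors. Their algorithm reads few entries but takes exponential time. Musco and Sheth \cite{MS24} reduce the time to $\poly(k,\log(d/\delta))$, with a constant in place of $1+\eps$ and with rank $\poly(k,\log(d/\delta))$. Kapralov, Musco and Sheth \cite{KMS25} give a sublinear time algorithm for PSD Hankel matrices.

All three papers note that the complexity of \eqref{eq:problem} itself is open. Since $k$ is the order of the model, the natural next goal is an efficient algorithm whose output has rank $k$, or close to $k$, and whose error is comparable to the optimum of \eqref{eq:problem}.

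\subsection{Our contributions.}

We show that there is no such algorithm under the Exponential Time Hypothesis (ETH). Our main result concerns the setting of \cite{KLM23,MS24}. Throughout, $\eps\in(0,1/4)$ is an arbitrary constant.

\begin{theorem}[Hardness of Symmetric Toeplitz Low-Rank Approximation]\label{thm:sym}
Assume ETH, and let $\|\cdot\|$ be the Frobenius or the spectral norm. There is a $c=c(\eps)>0$ for which the following problem cannot be solved in time $d^{o(\log d/\log\log d)}$. Given a PSD Toeplitz $T\in\Z^{d\times d}$ with entries bounded by $d^{1/c}$, an integer $k\le d^{\eps}$, and $\Delta\ge1$, distinguish between:
\begin{itemize}
\item \textsc{Yes}: some real PSD Toeplitz $X$ of rank at most $k$ has $\|T-X\|\le\Delta$.
\item \textsc{No}: every Hermitian Toeplitz $X$ of rank at most $k+k^{1-\eps}$ has $\|T-X\|>d^{c}\Delta$.
\end{itemize}
\end{theorem}

The benchmark here is the best structured approximation, which is easier to compete with than $T_k$. Because the entries are polynomially bounded, the theorem also excludes algorithms that have an additive error $\delta\|T\|_F$ and run in time $\poly(d,1/\delta)$. Thus, on the same inputs, rank $\poly(k,\log d)$ is achievable in sublinear time by \cite{MS24}, while rank $k+k^{1-\eps}$ needs superpolynomial time.

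Our second theorem drops symmetry, and so covers the Hankel problem of system identification.

\begin{theorem}[Hardness of General Toeplitz and Hankel Low-Rank Approximation]\label{thm:gen}
Assume ETH. Given a Toeplitz $T\in\Z^{d\times d}$ with polynomially bounded entries, $k\le d^{\eps}$, and $\Delta\ge1$, consider distinguishing between:
\begin{itemize}
\item \textsc{Yes}: some real Toeplitz $X$ of rank at most $k$ has $\|T-X\|\le\Delta$.
\item \textsc{No}: every complex Toeplitz $X$ of rank at most $k+k^{1-\eps}$ has $\|T-X\|>C\Delta$.
\end{itemize}
This is impossible in each of the following cases, and the same holds for Hankel matrices.
\begin{enumerate}
\item Spectral norm, $C=d^{c}$ for some $c=c(\eps)>0$, and time $d^{o(\log d/\log\log d)}$.
\item Frobenius norm, any constant $C$, and time $d^{O((\log d)^{1-\eps})}$.
\item Frobenius norm, $C=(\log d)^{1/4-\eps}$, and polynomial time.
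\end{enumerate}
\end{theorem}

The first case shows that optimal Hankel norm approximation, which is tractable on an infinite horizon, cannot even be approximated on a finite one. The same instances are hard in the unweighted $\ell_2$ norm of the underlying sequence.

\begin{corollary}[Hardness of Exponential Fitting]\label{cor:fit}
Assume ETH. No polynomial time algorithm can, given $k$ and an integer sequence of length $n$, find a sum of at most $k+k^{1-\eps}$ complex exponentials $h\mapsto az^{h}$ whose $\ell_2$ error is within a factor $(\log n)^{1/4-\eps}$ of the infimum over sums of $k$ exponentials. If both sums are restricted to $|z|=1$, the same is true with a factor $n^{c}$, for some $c=c(\eps)>0$.
\end{corollary}

These statements extend to randomized algorithms under the randomized form of ETH. Our reductions have superpolynomial size, so they do not prove NP-hardness. They also say nothing about algorithms whose output rank is $(1+\Omega(1))k$.

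\section{Technical overview}

This section is informal. The proofs are in Sections \ref{sec:prelim}--\ref{sec:toeplitz}.

\subsection{From Toeplitz Matrices to Rational Functions.}

In the Fourier basis, a Toeplitz matrix is a scaled Loewner matrix. It is described by a \emph{value} and a \emph{slope} at each of $d$ real nodes. If these data come from a rational function with $k$ poles, the matrix has rank at most $k$. So \eqref{eq:problem} is essentially the problem of fitting a rational function to data.

A reduction has little freedom here, since it chooses neither the nodes nor their weights. It can, however, remove a node by prescribing a huge slope there. A good fit must then spend one pole on that node, and this pole affects nothing else. We call such nodes \emph{pinned}.

\medskip\noindent\textbf{Sensors.} Leave two adjacent nodes unpinned, and prescribe on them a straight line of height $c$ and slope $A$. Allow one pole for fitting this line, and suppose that the other poles contribute a nearly constant value $v$ at this location. To match the height and the slope, the pole must sit at distance about $|v-c|/A$. Its curvature then causes an error of about $A^2/|v-c|$. Thus the two nodes penalize the rest of the function for being \emph{close} to $c$. We call this gadget a sensor.

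\medskip\noindent\textbf{Barriers.} Now place many sensors at almost the same location. Let their heights fill a fine grid, except for holes around a list of permitted values. A value inside a hole pays little to each sensor, while any other value pays a lot to its neighbors on the grid. On the real line the ratio of the two costs is polynomial in the mesh. In the complex plane the sum of the squared penalties diverges only logarithmically. This accounts for the smaller factors in the Frobenius cases of Theorem \ref{thm:gen}.

\subsection{Encoding a Formula at Polynomial Precision.}

Barriers let us ask whether a low-degree polynomial $u$ passes near a given list at each of several points. But a barrier needs one sensor per grid point, so each value of $u$ carries only $O(\log d)$ bits. Reductions from subset sum, which pack a whole instance into one number, give nothing at this precision.

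Instead we use the congruence $u(y)\equiv u(y')\pmod{y-y'}$, which holds for integer polynomials. Take $K$ row points and $K$ column points. Each row and column then share a residue modulo a prime dividing their difference. This gives $K^2$ separate channels of about $\log K$ bits each, although every value has only $O(K\log K)$ bits. The rows hold the variables of a formula and the columns check its clauses. A formula of size $K^2\log K$ thus fits into a matrix of dimension $K^{O(K)}$.

Finally, we place many copies of the construction at well separated frequencies. If the formula is unsatisfiable, nearly every copy needs an extra pole of its own. This gives the excess rank $k^{1-\eps}$.

\subsection{Other related work.}

Problem \eqref{eq:problem} has been solved for $k=1$ \cite{KPP21}, and its algebraic degree is studied in \cite{OSS14}. Algorithms for Fourier-sparse signals without a frequency gap begin with \cite{CKPS16}, which also outputs more than $k$ frequencies. See \cite{CCSW26} for recent progress. Hardness is known for weighted low-rank approximation \cite{GG11} and for sparse regression \cite{Nat95,FKT15}. Those reductions choose the weights or the dictionary, and both are fixed in our problem. We know of no earlier hardness of approximation result for \eqref{eq:problem}.

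Several of our tools are classical. The links between Toeplitz or Hankel matrices, Loewner matrices and rational interpolation appear in \cite{Fie84,AA86,GKO95}. Splitting a formula into about $\sqrt N$ blocks to get a quasi-polynomial lower bound is familiar from birthday repetition \cite{AIM14}. Claim \ref{clm:smooth} uses an argument of Erd\H{o}s \cite{Erd55}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{General notation and complexity assumptions.}

We write $a\lesssim b$ for $a=O(b)$, and $\poly(x)$ for a quantity bounded by a fixed power of $x$. The spectral norm is $\|\cdot\|_2$, and $\sigma_j$ is the $j$th largest singular value. For an index set $I$, the principal submatrix of $Y$ on $I$ is $Y_I$. For Toeplitz $X$ we write $X_{n,n'}=X(n-n')$ and
\[
\|X\|_\sharp^2=d\sum_{|h|<d}|X(h)|^2,\qquad\text{so that}\qquad \|X\|_2\le\|X\|_F\le\|X\|_\sharp .
\]

A \emph{formula} is a 3CNF formula in which each variable occurs at most a fixed constant number of times. We use two standard results.

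\begin{fact}[\cite{IP01,IPZ01}]\label{fact:eth}
Under ETH, satisfiability of formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.
\end{fact}

\begin{fact}[Quasi-linear PCPs \cite{Din07,BS08}, with \cite{PY91}]\label{fact:pcp}
There are a constant $\alpha>0$ and a polynomial time map from formulas with $n$ clauses to formulas with $N\le n(\log n)^{O(1)}$ clauses with the following property. Satisfiable formulas are mapped to satisfiable ones. Unsatisfiable formulas are mapped to \emph{far} ones, meaning that every assignment violates at least $\alpha N$ clauses.
\end{fact}

\noindent\textbf{Parameters.} Let $N$ be the number of clauses, assumed large. Let $K$ be the least even integer above $C_0\sqrt{N/\log N}$, for a large constant $C_0$. Put $J=K/2$ and $M=K^K=2^{O(\sqrt{N\log N})}$. We use integers
\begin{equation}\label{eq:hier}
M\ll R\ll m\ll H\ll V\ll P\ll\Lambda\ll D,
\end{equation}
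where each is a sufficiently large constant power of the previous one. The one exception is $m$, which may be any integer between such a power of $R$ and $2^N$. The exponent in a bound $\poly(x)$ never depends on the choice of parameters that come after $x$.

\subsection{Toeplitz matrices in the Fourier basis.}

Let $d$ be odd, and let all indices range over the integers of absolute value less than $d/2$. Define the unitary matrix $F_{n,p}=(-1)^pe^{2\pi\ii np/d}/\sqrt d$, and let
\[
x_p=\frac d\pi\tan\frac{\pi p}d,\qquad \chi_p=\frac1{\cos(\pi p/d)},\qquad \wh X=F^*XF,\qquad Y(X)_{pq}=\frac{\wh X_{pq}}{\chi_p\chi_q}.
\]
We call $x_p$, or just $p$, a \emph{node}. We have $|x_p|\ge|p|$, $1\le\chi_p\le d$ and $\chi_p^2=1+(\pi x_p/d)^2$. In the range $|p|\le d/4$, we have $\chi_p^2\le2$, and consecutive nodes are between $1$ and $2$ apart. The matrix $Y(X)$ has the same rank as $X$, and its Frobenius and spectral norms are no larger. It is PSD exactly when $X$ is.

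\begin{lemma}[Loewner form]\label{lem:loewner}
For all $s,s'\in\C^d$ there is a unique Toeplitz $X$ with
\[
Y(X)_{pq}=\frac{s_p-s_q}{x_p-x_q}\quad(p\ne q),\qquad Y(X)_{pp}=s'_p .
\]
Every Toeplitz matrix arises in this way. We call $s$ its \emph{values}, which are unique up to an additive constant, and $s'$ its \emph{slopes}. Moreover:
\begin{enumerate}
\item $X$ is Hermitian if and only if $s$ and $s'$ can be taken real.
\item The entrywise conjugate $\overline X$ has the \emph{mirrored} data $(-\overline{s_{-p}},\overline{s'_{-p}})$.
\item With $a_p=\chi_p^2s'_p$, we have $\|X\|_\sharp\lesssim\|a\|_2+\|s\|_2$ and $\|X\|_2\lesssim\|a\|_\infty+\|s\|_\infty\log d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Summing a geometric series along each diagonal of $X$ gives, for $p\neq q$,
\begin{equation}\label{eq:cauchy}
\wh X_{pq}=\frac{s_p-s_q}{(d/\pi)\sin(\pi(p-q)/d)},\qquad\text{where}\qquad s_p=\frac1{2\pi\ii}\sum_h\operatorname{sgn}(h)X(h)e^{-2\pi\ii hp/d}.
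\end{equation}
Also $\wh X_{pp}=\sum_h(1-|h|/d)X(h)e^{-2\pi\ii hp/d}$. The denominator in \eqref{eq:cauchy} equals $(x_p-x_q)/(\chi_p\chi_q)$. The linear map from $X$ to $(s\text{ modulo constants},s')$ is injective, and both spaces have dimension $2d-1$. So it is a bijection. Items 1 and 2 can be read off these formulas.

For $0<h<d$, the $h$th discrete Fourier coefficients of $a$ and of $2\pi\ii s$ are $(1-h/d)X(h)+(h/d)X(h-d)$ and $X(h)-X(h-d)$. The zeroth coefficient of $a$ is $X(0)$. Solving for $X(h)$ and $X(h-d)$ and applying Parseval's identity gives the first bound in item 3. The second follows from the absolute row and column sums in \eqref{eq:cauchy}.
\end{proof}

Suppose that the data are $s_p=\phi(x_p)$ and $s'_p=\phi'(x_p)$ for $\phi(x)=\rho/(\zeta-x)$. Then
\begin{equation}\label{eq:pole}
Y(X)_{pq}=\frac{\rho}{(\zeta-x_p)(\zeta-x_q)}\qquad\text{for all }p,q .
\end{equation}
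So a single pole gives a rank-one Toeplitz matrix. It is PSD if $\zeta$ is real and $\rho>0$. We call $\rho$ the \emph{weight} of the pole. The mirrored data come from the pole at $-\overline\zeta$ with weight $\overline\rho$.

\begin{lemma}[Values vary slowly]\label{lem:osc}
Let $E$ be Toeplitz with values $s$, and let $I$ be an interval of indices. Then $|s_p-s_q|\lesssim\|Y(E)_I\|_2\log d$ for all $p,q\in I$, provided that $I\subseteq[-d/4,d/4]$.
\end{lemma}
\begin{proof}
Let $I_1,I_2\subseteq I$ be disjoint intervals whose lengths and distance are all $O(\min(|I_1|,|I_2|))$. The difference between the averages of $s$ over $I_1$ and over $I_2$ is
\[
\frac1{|I_1||I_2|}\sum_{a\in I_1,\,b\in I_2}\big((x_a-x_*)-(x_b-x_*)\big)Y(E)_{ab},
\]
where $x_*$ is any node of $I_1$. This is a difference of two bilinear forms in $Y(E)_I$, and each is $O(\|Y(E)_I\|_2)$. We can connect $\{p\}$ to $\{q\}$ by $O(\log d)$ such pairs, doubling the lengths from both ends toward the middle.
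\end{proof}

\subsection{Eliminating a large low-rank term.}

\begin{lemma}\label{lem:schur}
Let $S$ and $Y$ be square matrices of the same size, with $\rank(S)=n$ and $\sigma_n(S)\ge\tau\ge2\|Y\|_2$. Let $Y_0$ be the compression of $Y$ to the left and right kernels of $S$, in orthonormal bases. Then for all $j\geq1$,
\[
\sigma_{n+j}(S+Y)\ge\tfrac14\big(\sigma_j(Y_0)-2\|Y\|_2^2/\tau\big).
\]
\end{lemma}
\begin{proof}
In the singular bases of $S$, write $S+Y=\left(\begin{smallmatrix}W&Y_{12}\\Y_{21}&Y_0\end{smallmatrix}\right)$. Then $\sigma_n(W)\ge\tau/2\ge\|Y\|_2$. Multiplying by two block triangular matrices, each of norm at most $2$, turns this into $W\oplus(Y_0-Y_{21}W^{-1}Y_{12})$. The bound follows from Weyl's inequality.
\end{proof}

\section{From Formulas to Sensor Systems}\label{sec:sensors}

In this section we reduce satisfiability to a problem about rational functions that does not mention Toeplitz matrices. We first state the result, and then prove it in two steps.

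\begin{definition}[Sensor system]\label{def:system}
A \emph{sensor system} consists of $t$ sensors, with $J<t\le P$. Sensor $\ell$ has a position $y_\ell\in[1/2,P]$, a slope $A_\ell\in[1,P]$, a height $c_\ell\in\C$ with $|c_\ell|\le P$, and a target $\kappa^*_\ell\in[0,1/4]$. Positions are at least $1/P$ apart. The system is \emph{real} if all heights are real. For $\kappa\in\C^t$ and $\nu\in\{2,\infty\}$, let
\[
\cost_\nu(\kappa)=\big\|\big(A_\ell(\kappa_\ell-\kappa^*_\ell)\big)_\ell\big\|_\nu .
\]
\end{definition}

The next definition describes what an arbitrary nearby Toeplitz matrix will look like at the sensors.

\begin{definition}[Reading]\label{def:reading}
A \emph{reading} is a triple $A',c',\kappa\in\C^t$ with $\|A'-A\|_\infty\le1/4$, $\|c'-c\|_\infty\le1$ and $\cost_\infty(\kappa)\le1$. In a real system, readings are required to be real. For $\ell\ne n$, put
\[
b_\ell=\kappa_\ell c'_\ell+A'_\ell,\qquad \cL_{\ell n}=\frac{b_\ell\kappa_n-\kappa_\ell b_n}{y_\ell-y_n}.
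\]
The reading \emph{certifies rank $j$} if $\cL$ has a $j\times j$ submatrix, with disjoint row and column sets, whose smallest singular value is at least $1/P$.
\end{definition}

There are three regimes, each with a \textsc{Yes} cost $g$ and a \textsc{No} cost $G$. Below, $C_1$ is a large constant and $c_1>0$ is a small one.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
regime & system & $\nu$ & \textsc{No} formulas & $g$ & $G$\\\hline
I & real & $2$ or $\infty$ & unsatisfiable & $m/(R^{1/4}H)$ & $m/(8H)$\\
II & complex & $\infty$ & unsatisfiable & $m/(R^{1/4}H)$ & $m/(8H)$\\
III & complex & $2$ & far & $C_1m\sqrt{K\log R}/H$ & $c_1m\sqrt{K\log m}/H$
\end{tabular}
\end{center}

\begin{lemma}[Hard sensor systems]\label{lem:sensors}
In each regime, we can construct from a formula, in time $\poly(P)$, a system of $t\le\poly(m)$ sensors with the following properties.
\begin{enumerate}
\item Suppose the formula is satisfiable. Then there is a function $v(y)=\sum_{i=1}^J\rho_i/(\xi_i-y)$, with $\rho_i\in(0,P]$ and $\xi_i\in[-P,-1/2]$, such that the numbers $\kappa_\ell=A_\ell/(v(y_\ell)-c_\ell)$ satisfy $1/P\le|\kappa_\ell|\le1/4$ and $\cost_\nu(\kappa)\le g$.
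\item Every reading certifies rank $J$.
\item For a \textsc{No} formula, every reading with $\cost_\nu(\kappa)\le G$ certifies rank $J+1$.
\end{enumerate}
\end{lemma}

Since $H\gg m$, we will always have $g\ge1/P$ and $G\le1/(tM^2)$.

\subsection{Fitting a polynomial to lists.}

Let $\beta=K^{13}$. The \emph{sites} are the $3K$ integers $1,\dots,2K$ and $\beta+1,\dots,\beta+K$.

\begin{lemma}[List fitting]\label{lem:lists}
In time $\poly(M)$ we can compute, for each site $y$, a list $L_y$ of integers of absolute value at most $\poly(M)$, and a tolerance $\eta_0=1/\poly(M)$, such that the following hold.
\begin{enumerate}
\item If the formula is satisfiable, there is a $u\in\Z[x]$ of degree less than $K$, with coefficients bounded by $\poly(M)$, such that $u(y)\in L_y$ at every site.
\item Let $u\in\C[x]$ have degree at most $K$, and suppose that $\dist(u(y),L_y)>\eta_0$ at exactly $f$ sites. Then some assignment violates only $O(fN/K)$ clauses.
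\end{enumerate}
\end{lemma}

For $i,j\in\{1,\dots,K\}$, call the cell $(i,j)$ \emph{usable} if $\beta+j-i$ has a prime factor $p_{ij}>2K$. For a fixed row $i$ these primes are distinct, since they exceed $K$ and divide different members of a run of $K$ consecutive integers.

\begin{claim}\label{clm:smooth}
Each row has at most $K/6$ unusable cells.
\end{claim}
\begin{proof}
Consider the $K$ consecutive integers of the row. For each prime $p\le2K$, discard one of them, say $n_p$, that is divisible by the highest power of $p$. This discards $o(K)$ integers. For any remaining $n$, the power of $p$ in $n$ divides $n-n_p$. The product of $|n-n_p|$ over all $n\ne n_p$ in the row divides $K!$. So the product of the remaining integers with no prime factor above $2K$ divides $K!$. Each of them exceeds $K^{12}$, so there are at most $K/12$ of them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lists}]
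Split the variables into $K$ rows of size $O(N/K)$. We assign the clauses to columns one at a time. A clause in column $j$ \emph{uses} cell $(i,j)$ if it contains a variable of row $i$. We allow only usable cells, and at most $\lfloor\frac13\log_2K\rfloor$ clauses per cell. The variables of a row occur in $O(N/K)$ clauses, so for large $C_0$ at most $K/10$ of its cells are ever full. A clause meets at most three rows, and $3(K/6+K/10)<K$. Hence a column is always available. Each column receives $O(K\log K)=O(N/K)$ clauses.

For a used cell $(i,j)$, consider the variables of row $i$ that occur in column $j$. There are at most $\log_2K$ of them. We encode an assignment to them as an integer in $[0,K)$, called its \emph{code} at $(i,j)$.

Let $\Gamma=(2K)!$. Each list consists of those multiples $n$ of $\Gamma$, up to a sufficiently large bound $\poly(M)$ in absolute value, that satisfy the following condition.
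\begin{itemize}
\item At site $i\le K$: there is an assignment to row $i$ whose code at every used cell $(i,j)$ is congruent to $n$ modulo $p_{ij}$.
\item At sites $K+1,\dots,2K$: no condition.
\item At site $\beta+j$: there is an assignment satisfying all clauses of column $j$ whose code at every used cell $(i,j)$ is congruent to $n$ modulo $p_{ij}$.
\end{itemize}
Each condition involves $O(K\log K)$ variables, so enumeration takes time $\poly(M)$.

\medskip\noindent\textbf{Item 1.} Fix a satisfying assignment. For each $i\le K$, the Chinese remainder theorem gives a multiple $n_i$ of $\Gamma^2$ that is congruent to the code at each used cell $(i,j)$ modulo $p_{ij}$, with $0\le n_i\le\Gamma^2(2\beta)^K$. Let $u$ be the polynomial of degree less than $K$ with $u(i)=n_i$. The denominators in Lagrange's formula divide $\Gamma$. So the coefficients of $u$ are multiples of $\Gamma$, and they are bounded by $\poly(M)$. Since $p_{ij}$ divides $\beta+j-i$, we have $u(\beta+j)\equiv u(i)\pmod{p_{ij}}$. Hence $u(y)\in L_y$ at every site.

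\medskip\noindent\textbf{Item 2.} We may assume $f<K$. Call the other $3K-f$ sites good. Choose $K+1$ good sites among $1,\dots,2K$, and let $\bar u$ interpolate the list elements nearest to $u$ at these sites. The Lagrange denominators again divide $\Gamma$, so $\bar u\in\Z[x]$. The Lagrange basis polynomials are bounded by $(2\beta)^K$ at all sites. Thus $|u-\bar u|\le1/4$ at all sites if $\eta_0$ is small enough. Since list elements are integers, $\bar u(y)\in L_y$ at every good site.

So each good row and each good column comes with an assignment. If row $i$ and column $j$ are good and cell $(i,j)$ is used, their two codes agree modulo $p_{ij}$, because $\bar u(\beta+j)\equiv\bar u(i)$. Both codes lie in $[0,K)$, so they are equal. Combine the assignments of the good rows, and set the other variables arbitrarily. A violated clause must lie in a bad column or meet a bad row, and there are $O(fN/K)$ such clauses.
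\end{proof}

\subsection{Replacing lists by barriers.}

We now prove Lemma \ref{lem:sensors}. Define
\[
Q(x)=\prod_{i=1}^J(x+i),\qquad v_0(x)=-V\sum_{i=1}^J\frac1{x+i},\qquad L'_y=L_y/Q(y)^2,\qquad \eta=\frac{\eta_0}{2Q(\beta+K)^2}.
\]
Note that $\eta=1/\poly(M)$. The function $v$ will be close to $v_0+Hw$, where $w=u/Q^2$. Let $\mathcal G$ be the grid $\frac1m\Z$ in regime I, and $\frac1m\Z[\ii]$ in the other regimes. We use two kinds of sensors.
\begin{itemize}
\item \emph{Barrier sensors.} For each site $y$, and each $z\in\mathcal G$ with $|z|\le R$ and $\dist(z,L'_y)\ge\eta$, there is a sensor with
\[
A_\ell=1,\qquad \kappa^*_\ell=0,\qquad c_\ell=v_0(y_\ell)+Hz .
\]
The sensors of site $y$ have distinct positions $y_\ell\in[y,y+1/H]\cap H^{-2}\Z$.
\item \emph{Anchors.} Let $\lambda=m/\sqrt R$. At each of the $K+1$ positions $\frac12,\frac32,\dots,K+\frac12$ there is a sensor with
\[
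A_\ell=H^2,\qquad\kappa^*_\ell=\sqrt\lambda/H,\qquad c_\ell=v_0(y_\ell)-A_\ell/\kappa^*_\ell .
\]
\end{itemize}
The anchors keep $w$ within the range covered by the barriers. By \eqref{eq:hier}, this is a sensor system with $t\le\poly(m)$.

\begin{proof}[Proof of Lemma \ref{lem:sensors}, item 1]
Take $u$ from Lemma \ref{lem:lists}, and let $w=u/Q^2$. As $\deg u<2J$, we can write
\[
w(x)=\sum_{i=1}^J\frac{\alpha_i}{x+i}+\frac{\alpha'_i}{(x+i)^2},
\]
with real coefficients bounded by $\poly(M)$. Put $\rho_i=V-H\alpha_i$ and $\xi_i=-i-H\alpha'_i/V$. On $[0,\infty)$, expanding each term gives $v=v_0+Hw+O(\poly(H)/V)=v_0+Hw+O(1)$.

For an anchor, $v(y_\ell)-c_\ell=A_\ell/\kappa^*_\ell+O(H\poly(M))$, and the first term is at least $H^2$. Hence
\[
A_\ell|\kappa_\ell-\kappa^*_\ell|\le(\kappa^*_\ell)^2H\poly(M)=\frac{m\poly(M)}{\sqrt R\,H}.
\]
The anchors together therefore contribute at most $g/2$ to the cost.

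For a barrier sensor $(y,z)$, we have $v(y_\ell)-c_\ell=H(w(y)-z)+O(\poly(M))$. Since $w(y)\in L'_y$, we have $|w(y)-z|\ge\eta$. So $|\kappa_\ell|\le2/(H|w(y)-z|)$. The $\ell_\infty$ cost of the barriers is thus at most $\poly(M)/H$. Summing $|w(y)-z|^{-2}$ over the sensors of one site gives $O(m/\eta)$ for the real grid and $O(m^2\log R)$ for the complex grid. So the $\ell_2$ cost is at most $\sqrt m\poly(M)/H$ in regime I, and $O(m\sqrt{K\log R}/H)$ in regime III. In every case the barriers contribute at most $g/2$. The same estimates give $1/\poly(H)\le|\kappa_\ell|\le1/4$ for all sensors.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sensors}, items 2 and 3]
Fix a reading. Let $\wt b_\ell=b_\ell-\kappa_\ell v_0(y_\ell)$, and define $\wt\cL$ like $\cL$ but with $\wt b$ in place of $b$. Then
\begin{equation}\label{eq:split}
\cL_{\ell n}=S_{\ell n}+\wt\cL_{\ell n},\qquad S_{\ell n}=V\sum_{i=1}^J\frac{\kappa_\ell}{y_\ell+i}\cdot\frac{\kappa_n}{y_n+i}.
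\end{equation}
The entries of $\wt\cL$ are bounded by $\poly(H)$. For anchors, $|\kappa_\ell-\kappa^*_\ell|\le H^{-2}$, so $|\kappa_\ell|\ge\kappa^*_\ell/2\ge1/(2H)$.

Split the anchors into a set $I$ of size $J$ and a set $I'$ of size $J+1$. Consider the submatrix of $S$ with rows $I$ and any $J$ columns of $I'$. It is $V$ times a product of two diagonal matrices and two $J\times J$ Cauchy matrices. By the explicit formula for the inverse of a Cauchy matrix, the latter have inverses of norm $K^{O(K)}$. So its smallest singular value is at least $V/\poly(H)$. Since $V\gg H$, this proves item 2.

For item 3, assume that $\cost_\nu(\kappa)\le G$ and that the reading does not certify rank $J+1$. We derive a contradiction in three steps.

\medskip\noindent\textbf{The anchors define a bounded function.} Let $u$ be the polynomial of degree at most $K$ such that $w=u/Q^2$ satisfies $Hw(y_\ell)=\wt b_\ell/\kappa_\ell$ at all anchors. It is real in regime I. At an anchor,
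\[
\frac{\wt b_\ell}{\kappa_\ell}=(c'_\ell-c_\ell)+\frac{A'_\ell-A_\ell}{\kappa_\ell}+A_\ell\Big(\frac1{\kappa_\ell}-\frac1{\kappa^*_\ell}\Big)=O\Big(H+\frac{GH^2}\lambda\Big).
\]
As $G\le mM/H$, this gives $|w(y_\ell)|\lesssim M\sqrt R$. By Lagrange interpolation, both $|w|$ and $|w'|$ are at most $\poly(M)\sqrt R\le R-1$ on $[0,\beta+K+1]$.

\medskip\noindent\textbf{Every barrier sensor sees this function.} Fix a barrier sensor $\ell$, and consider the submatrix of \eqref{eq:split} with rows $I_\ell=I\cup\{\ell\}$ and columns $I'$. For a set $U$ of sensors, let $\Pi_U(x)=\prod_{n\in U}(x-y_n)$. If $|U|=J+1$, then
\begin{equation}\label{eq:pf}
\sum_{n\in U}\frac{Q(y_n)}{\Pi'_U(y_n)(x-y_n)}=\frac{Q(x)}{\Pi_U(x)} .
\end{equation}
Define
\[
\omega_n=\frac{\kappa_\ell}{\kappa_n}\cdot\frac{Q(y_n)}{\Pi'_{I_\ell}(y_n)}\quad(n\in I_\ell),\qquad \omega'_n=\frac1{\kappa_n}\cdot\frac{Q(y_n)}{\Pi'_{I'}(y_n)}\quad(n\in I'),
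\]
where $\kappa_\ell/\kappa_\ell$ means $1$. These vectors are nonzero and have norm at most $\poly(H)$. Setting $x=-i$ in \eqref{eq:pf} shows that they are left and right null vectors of this submatrix of $S$, which has rank $J$. Applying \eqref{eq:pf} twice more, we get
\[
\omega^{T}\wt\cL\,\omega'=\kappa_\ell\sum_{n\in I_\ell\cup I'}\frac{Q(y_n)^2\,\wt b_n/\kappa_n}{\Pi'_{I_\ell\cup I'}(y_n)}
=\frac{Q(y_\ell)^2}{\Pi_{I\cup I'}(y_\ell)}\Big(\wt b_\ell-\kappa_\ell Hw(y_\ell)\Big).
\]
For the second equality, subtract the divided difference of $Hu$ on the same $K+2$ points, which is zero. The outer identity extends to $\kappa_\ell=0$ by continuity.

The prefactor on the right is at least $1/\poly(M)$ in absolute value. If $|\wt b_\ell-\kappa_\ell Hw(y_\ell)|>1/4$, then Lemma \ref{lem:schur} shows that the submatrix of $\cL$ has smallest singular value at least $1/\poly(H)-\poly(H)/V\ge1/P$. This was excluded. So, if $\ell$ is the sensor $(y,z)$,
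\[
\Big|A'_\ell-\kappa_\ell\big(Hw(y_\ell)-Hz-(c'_\ell-c_\ell)\big)\Big|\le\tfrac14 .
\]
Now $|A'_\ell|\ge3/4$, $H|w(y_\ell)-w(y)|\le R$, and $R+1\le H/m$. We conclude that
\begin{equation}\label{eq:repel}
|\kappa_\ell|\ge\frac1{2H\,(|w(y)-z|+1/m)} .
\end{equation}

\medskip\noindent\textbf{Bad sites are expensive.} Call a site $y$ bad if $\dist(u(y),L_y)>\eta_0$. At a bad site, $\dist(w(y),L'_y)>2\eta$ and $|w(y)|\le R-1$. So every grid point within $\eta$ of $w(y)$ has a sensor.

In regimes I and II, Lemma \ref{lem:lists} gives at least one bad site. Some grid point is within $1/m$ of $w(y)$, and \eqref{eq:repel} gives a cost of at least $m/(4H)>G$. In regime III, the lemma gives $\Omega(K)$ bad sites. At each of them, summing the square of \eqref{eq:repel} over the disc of radius $\eta$ gives $\Omega(m^2\log(m\eta)/H^2)=\Omega(m^2\log m/H^2)$. So the cost again exceeds $G$ if $c_1$ is small. This is the desired contradiction.
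\end{proof}

\section{Hardness for Toeplitz Matrices}\label{sec:toeplitz}

We now embed many copies of the sensor system in one Toeplitz matrix. Let $r=D^{\lceil2/\eps\rceil}$. Let $d$ be the least odd integer that is at least $(rD^2)^{\lceil1/\eps\rceil}$, and let $\tau$ be a sufficiently large constant power of $d$. Then $\log d=O(\log m)=O(N)$, so $\log d$ is negligible next to $M$.

\begin{lemma}[Embedding]\label{lem:embed}
From the system of Lemma \ref{lem:sensors} we obtain an integer $k\le\min(d^\eps,r^{1+\eps})$ and a real $d\times d$ Toeplitz matrix $T$ with entries bounded by $\poly(d)$. The entries can be computed to any inverse polynomial accuracy in time $\poly(d)$. In regime I, $T$ is PSD. Moreover:
\begin{enumerate}
\item Suppose the formula is satisfiable. Then there is a real matrix $X$ that is a sum of $k$ Toeplitz matrices of rank one, all PSD in regime I, such that $\|T-X\|_\sharp\lesssim g\sqrt r$ if $\nu=2$, and $\|T-X\|_2\lesssim g$ if $\nu=\infty$.
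\item For a \textsc{No} formula, let $X$ be Toeplitz of rank at most $k+r$, and Hermitian in regime I. Then $\|T-X\|_F\ge(G/20-g)\sqrt r$ if $\nu=2$, and $\|T-X\|_2\ge G/20-g$ if $\nu=\infty$.
\end{enumerate}
\end{lemma}

\subsection{The construction.}

For each copy $i\in\{1,\dots,r\}$ and each sensor $\ell$, choose a node $p$ with $|x_p-(iD+\Lambda y_\ell)|\le2$. The \emph{sensor nodes} of $\ell$ in this copy are $p$ and $p+1$. With $\delta=x_{p+1}-x_p\in[1,2]$, give them the data
\begin{equation}\label{eq:data}
s_p=c_\ell-A_\ell\delta,\qquad s_{p+1}=c_\ell,\qquad s'_p=A_\ell(1+\kappa^*_\ell\delta),\qquad s'_{p+1}=\frac{A_\ell}{1+\kappa^*_\ell\delta}.
\end{equation}
Copy $-i$ has the mirrored data at the mirrored nodes. The \emph{window} of copy $i$ is $I_i=\{p:|x_p-iD|\le D/3\}$. The windows are disjoint, and each contains the sensor nodes of its copy.

All other nodes with $|p|\le4rD$ are \emph{pinned}, and have value $0$ and slope $\tau$. The nodes with $|p|>4rD$ are \emph{outer}, and have value and slope $0$. Let $B$ be the Toeplitz matrix with these data. It is real by Lemma \ref{lem:loewner}, and symmetric in regime I. Let $n_0$ be the number of pinned nodes, and set
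\[
k=n_0+2r(t+J).
\]
Then $k\le8rD+1\le rD^2\le\min(d^\eps,r^{1+\eps})$.

Call a Toeplitz matrix $E$ \emph{negligible} if its values and the entries $\wh E_{qq}$ are bounded by $\Lambda^{-1/2}$ at sensor nodes, by $1/d$ at pinned nodes, and by $r\poly(\Lambda)/|q|$ at outer nodes $q$. By Lemma \ref{lem:loewner}, such a matrix satisfies
\begin{equation}\label{eq:negl}
\begin{aligned}
\|E\|_\sharp^2&\lesssim rt/\Lambda+1/d+r\poly(\Lambda)/D,\qquad\text{so}\qquad\|E\|_\sharp\le g\sqrt r,\\
\|E\|_2&\lesssim\big(\Lambda^{-1/2}+\poly(\Lambda)/D\big)\log d,\qquad\text{so}\qquad\|E\|_2\le g .
\end{aligned}
\end{equation}

In regimes II and III we take $T=B$. In regime I we use the following correction.

\begin{claim}\label{clm:psd}
In regime I there is a real PSD Toeplitz $T$ such that $T-B$ is negligible.
\end{claim}
\begin{proof}
By \eqref{eq:data}, the $2\times2$ block of $\wh B$ at each sensor is PSD. Every other nonzero off-diagonal entry $\wh B_{pq}$ involves a sensor node, say $p$. By \eqref{eq:cauchy}, it is at most $\poly(P)$ divided by the cyclic distance between $p$ and $q$. For each such unordered pair, charge $\theta|\wh B_{pq}|$ to $p$ and $|\wh B_{pq}|/\theta$ to $q$. Here $\theta=1$ if $q$ is a sensor node, and $\theta=1/\Lambda$ otherwise. With these two charges on the diagonal and $\wh B_{pq}$ off it, we get a PSD $2\times2$ matrix.

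The total charge at a sensor node is at most $\poly(P)\log d/\Lambda$. Sensor nodes have $|p|\le2rD$, so the charge at an outer node $q$ is at most $r\poly(\Lambda)/|q|$. The charge at a pinned node is less than $\tau$. Let $\wh T$ be $\wh B$ plus the diagonal matrix of charges at the sensor and outer nodes. Then $\wh T$ is a sum of PSD matrices. Only slopes have changed, and they have changed symmetrically, so $T$ is real and Toeplitz.
\end{proof}

By \eqref{eq:negl}, it remains to prove Lemma \ref{lem:embed} with $B$ in place of $T$, and with $G/20$ in place of $G/20-g$.

\subsection{Satisfiable formulas.}

\begin{proof}[Proof of Lemma \ref{lem:embed}, item 1]
Take $v$ and $\kappa$ from Lemma \ref{lem:sensors}. In copy $i>0$, use the $J$ poles of $v((x-iD)/\Lambda)$. For each sensor $\ell$, with nodes $p$ and $p+1$, add a pole with
\[
\zeta=x_p-1/\kappa_\ell,\qquad\rho=A_\ell(1+\kappa_\ell\delta)/\kappa_\ell^2 .
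\]
In regime I this pole is real and $\rho>0$. Substituting $\kappa_\ell=A_\ell/(v(y_\ell)-c_\ell)$ shows that the function $v(y_\ell)+\rho/(\zeta-x)$ has exactly the data \eqref{eq:data} at $p$ and $p+1$, except that $\kappa_\ell$ replaces $\kappa^*_\ell$. This changes only the two slopes, each by $O(A_\ell|\kappa_\ell-\kappa^*_\ell|)$.

Shift each pole horizontally by at most $1/\Lambda$, so that it is at least $1/(2\Lambda)$ from every node. Use the mirrored poles in copy $-i$. Let $\phi$ be the sum of all $2r(t+J)$ poles. Consider the other contributions to its data at the nodes of sensor $\ell$.
\begin{itemize}
\item The shifts, and replacing $v((x-iD)/\Lambda)$ by the constant $v(y_\ell)$, account for at most $\poly(P)/\Lambda$.
\item The other sensor poles of the same copy have weight at most $\poly(P)$ and are at distance at least $\Lambda/(2P)$. They contribute at most $\poly(P)/\Lambda$.
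\item The poles of copy $i'\ne i$ have total absolute weight at most $\poly(\Lambda)$ and are at distance at least $|i-i'|D/2$. All other copies together contribute at most $\poly(\Lambda)\log r/D$.
\end{itemize}
All poles lie within $2rD$ of the origin. So at an outer node $q$, both $|\phi(x_q)|$ and $\chi_q^2|\phi'(x_q)|$ are at most $r\poly(\Lambda)/|q|$.

At a pinned node $p$, put $a=-\phi(x_p)$ and $\tau'=\tau-\phi'(x_p)$. Both $|\phi(x_p)|$ and $|\phi'(x_p)|$ are at most $\poly(d)$, independently of $\tau$. If $a\ne0$, add a pole at $x_p+a/\tau'$ with weight $a^2/\tau'$. It has value $a$ and slope $\tau'$ at $p$, and its data at all other nodes are at most $\poly(d)/\tau$. If $a=0$, add instead the rank-one Toeplitz matrix whose only nonzero datum is the slope $\tau'$ at $p$. In regime I, either term is PSD.

By \eqref{eq:pole}, the resulting $X$ is a sum of $k$ rank-one Toeplitz matrices. Its data are invariant under mirroring, so it is real. The difference $X-B$ is a negligible matrix plus changes of size $O(A_\ell|\kappa_\ell-\kappa^*_\ell|)$ in the slopes at sensor nodes. The bounds follow from \eqref{eq:negl}, Lemma \ref{lem:loewner} and $\cost_\nu(\kappa)\le g$.
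\end{proof}

\subsection{Unsatisfiable formulas.}

\begin{proof}[Proof of Lemma \ref{lem:embed}, item 2]
Let $X=B+E$ be Toeplitz, and Hermitian in regime I. Suppose that $\|E\|_F\le G\sqrt r/20$ if $\nu=2$, or that $\|E\|_2\le G/20$ if $\nu=\infty$. We show that $\rank(X)>k+r$. Write $Y=Y(X)$ and $Z=Y(E)$.

We describe the argument for a copy $i>0$. For copy $-i$, apply it to $\overline X=B+\overline E$ and mirror the result.

\medskip\noindent\textbf{Extracting readings.} Call copy $i$ \emph{tame} if $\|Z_{I_i}\|_2\le1/M$. In a tame copy, choose the additive constant in the values of $E$ so that they vanish at one node of $I_i$. By Lemma \ref{lem:osc}, they are then at most $1$ in absolute value throughout $I_i$. Let $s$ be the corresponding values of $X$. For a sensor $\ell$ with nodes $p$ and $p+1$, define
\[
A'_\ell=Y_{p,p+1},\qquad c'_\ell=s_{p+1},\qquad \kappa_\ell=\frac{Y_{pp}/A'_\ell-1}{\delta}.
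\]
Then $A'_\ell-A_\ell=Z_{p,p+1}$, and
\begin{equation}\label{eq:costbound}
A_\ell|\kappa_\ell-\kappa^*_\ell|=\frac{A_\ell}{\delta|A'_\ell|}\,\big|Z_{pp}-(1+\kappa^*_\ell\delta)Z_{p,p+1}\big|\le4\big(|Z_{pp}|+|Z_{p,p+1}|\big).
\end{equation}
So $(A',c',\kappa)$ is a reading. Call a tame copy \emph{good} if $\cost_\nu(\kappa)\le G$.

If $\nu=\infty$, all copies are good. If $\nu=2$, then \eqref{eq:costbound} gives $\cost_2(\kappa)^2\le32\|Z_{I_i}\|_F^2$. So at most $r/10$ tame copies fail to be good. Since $G\le1/(tM^2)$, at most $M^2G^2r\le r/(20t)$ copies fail to be tame.

\medskip\noindent\textbf{The rank of one copy.} Fix a tame copy. By Lemma \ref{lem:sensors}, its reading certifies rank $j$, where $j=J+1$ if the copy is good and $j=J$ otherwise. For each sensor, with $e_p$ denoting a coordinate vector, let
\[
f_\ell=e_p,\qquad\psi_\ell=\frac{(1+\kappa_\ell\delta)e_{p+1}-e_p}{\delta}.
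\]
By the definition of $\kappa_\ell$, we have $f_\ell^TY\psi_\ell=\psi_\ell^TYf_\ell=0$. Also $|f_\ell^TYf_\ell|=|Y_{pp}|\ge1/2$. The entries of $\psi_\ell$ sum to $\kappa_\ell$, and $\psi_\ell^Ts=\kappa_\ell c'_\ell+A'_\ell=b_\ell$.

If $a$ and $a'$ are nodes of different sensors $\ell$ and $n$ of this copy, then $x_a-x_{a'}=\Lambda(y_\ell-y_n)+O(1)$. Therefore $|Y_{aa'}|\le\poly(P)/\Lambda$, and
\[
\Lambda\,\psi_\ell^TY\psi_n=\Lambda\sum_{a,a'}\psi_\ell(a)\psi_n(a')\frac{s_a-s_{a'}}{x_a-x_{a'}}=\cL_{\ell n}+O\Big(\frac{\poly(P)}\Lambda\Big).
\]
Let $U_i$ have as its columns all the $f_\ell$, together with $\sqrt\Lambda\,\psi_\ell$ for the $j$ rows $\ell$ of the certifying submatrix. Define $U'_i$ in the same way from its columns. These two index sets are disjoint. So, up to an error of norm $\poly(P)/\sqrt\Lambda$, the matrix $U_i^TYU'_i$ is the direct sum of $\diag(f_\ell^TYf_\ell)$ and the certifying submatrix. It thus has $t+j$ singular values that are at least $1/(2P)$.

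Let $U$ and $U'$ collect these columns over all tame copies. Summing over the copies, the block diagonal part of $U^TYU'$ has at least
\begin{equation}\label{eq:count}
2r(t+J+1)-\frac r{10}-\frac{r}{20t}\cdot2t=2r(t+J)+\frac{9r}5
\end{equation}
singular values that are at least $1/(2P)$.

\medskip\noindent\textbf{Different copies barely interact.} Let $I_{i,i'}$ be the smallest interval of indices containing $I_i$ and $I_{i'}$. For $i\ne i'$, Lemma \ref{lem:osc} bounds each entry of $Y$ between the sensor nodes of these copies by
\[
\frac{\poly(P)\,(1+\|Z_{I_{i,i'}}\|_2)}{|i-i'|D}.
\]
Fix $h\ge1$, and sum over the pairs with $i'-i=h$. Each node lies in at most $h+1$ of their intervals. So the sum of $\|Z_{I_{i,i'}}\|_2^2$ is at most both $(h+1)\|E\|_F^2$ and $2r\|E\|_2^2$. For either value of $\nu$, it is $O(hr)$. Hence the off-diagonal blocks of $U^TYU'$ have total squared Frobenius norm at most
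\[
\poly(\Lambda)\sum_{h=1}^{2r}\frac{hr}{h^2D^2}\le\frac rD .
\]
The matrix formed by these blocks has at most $16P^2r/D\le r/10$ singular values above $1/(4P)$. By \eqref{eq:count} and Weyl's inequality, $U^TYU'$ has more than $2r(t+J)+r$ singular values that are at least $1/(4P)$. The norms of $U$ and $U'$ are at most $\poly(\Lambda)$. So the principal submatrix $Y_0$ of $Y$ on the sensor nodes has more than $2r(t+J)+r$ singular values that are at least $1/\poly(\Lambda)$.

\medskip\noindent\textbf{Adding the pinned nodes.} Restrict $Y$ to the nodes $|p|\le4rD$. This submatrix is $\tau$ times the coordinate projection onto the pinned nodes, plus a matrix whose norm is at most $\poly(d)$, independently of $\tau$. The compression of the latter to the kernel of the projection is $Y_0$. Since $\tau\gg d$, Lemma \ref{lem:schur} gives
\[
\rank(X)>n_0+2r(t+J)+r=k+r.\qedhere
\]
\end{proof}

\subsection{Proofs of the main results.}

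\begin{proof}[Proof of Theorems \ref{thm:sym} and \ref{thm:gen}]
First we make the instance integral. Replace each diagonal of $d^4T$ by an integer within distance $1$ of it, symmetrically in regime I, and add $d$ times the identity. The rounding error has spectral norm at most $d$, so the result is still PSD in regime I. It is within $d^2$ of $d^4T$ in the norm $\|\cdot\|_\sharp$, whereas $d^4g\ge d^3$. Let $\Delta$ be a large constant times $d^4g\sqrt r$ for $\nu=2$, and a large constant times $d^4g$ for $\nu=\infty$.

Since $k^{1-\eps}\le r$, Lemma \ref{lem:embed} gives an instance of the stated problems with gap $\Omega(G/g)$, whenever $G/g$ exceeds a large constant. We use $\nu=2$ for the Frobenius norm and $\nu=\infty$ for the spectral norm. Reversing the rows preserves ranks and norms, which gives the Hankel statements.

\medskip\noindent\textbf{Polynomial gaps.} Use regime I for Theorem \ref{thm:sym} and regime II for the first case of Theorem \ref{thm:gen}. Take $m$ to be a constant power of $R$. Then $d=\poly(M)$, and $G/g=R^{1/4}/8$ is at least a fixed positive power of $d$. Moreover, $\log d=O(\sqrt{N\log N})$, so $\log^2d/\log\log d=O(N)$. An algorithm with running time $d^{o(\log d/\log\log d)}$ would decide satisfiability in time $2^{o(N)}$, contradicting Fact \ref{fact:eth}.

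\medskip\noindent\textbf{The Frobenius cases of Theorem \ref{thm:gen}.} Apply Fact \ref{fact:pcp} to a formula with $n$ clauses, and use regime III. Here $G/g=\Omega(\sqrt{\log m/\log R})$. Taking $m$ to be a large constant power of $R$ makes this exceed any given constant. Then $\log d\le\sqrt n\,(\log n)^{O(1)}$, so the time $d^{O((\log d)^{1-\eps})}$ is $2^{o(n)}$.

For the last case, take $m=2^{\lceil N^{1-\eps}\rceil}$. Then $\log d=O(N^{1-\eps})=o(n)$, so polynomial time in $d$ is $2^{o(n)}$. The gap is $N^{1/4-\eps/2-o(1)}$, which exceeds $(\log d)^{1/4-\eps}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fit}]
Use the instances above with $\nu=2$, and let the sequence consist of the $n=2d-1$ numbers $T(h)$. The $\ell_2$ distance between two such sequences is the $\|\cdot\|_\sharp$ distance between their matrices, divided by $\sqrt d$. Lemma \ref{lem:embed} bounds the \textsc{Yes} error from above in this norm. It bounds the \textsc{No} error from below in the smaller Frobenius norm. So the gap is preserved.

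A sum of $k'$ exponentials gives a Toeplitz matrix of rank at most $k'$. Conversely, a rank-one Toeplitz matrix is either an exponential or a single corner entry, and the latter is a limit of exponentials. Regime III now gives the first statement.

For the second, use regime I. A PSD Toeplitz matrix of rank one has $X(h)=az^h$ with $|z|=1$, so the \textsc{Yes} solution is admissible. Given any sum of $k'$ exponentials with $|z|=1$, replace each coefficient by its real part. This replaces the matrix by its Hermitian part, which has rank at most $k'$ and is no farther from $T$. So the \textsc{No} bound applies.
\end{proof}

\begin{thebibliography}{CCSW26}\small
\bibitem[AA86]{AA86} A.~C. Antoulas and B.~D.~O. Anderson. On the scalar rational interpolation problem. \emph{IMA J. Math. Control Inform.}, 1986.
\bibitem[AAK71]{AAK71} V.~M. Adamyan, D.~Z. Arov, and M.~G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. \emph{Math. USSR Sbornik}, 1971.
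\bibitem[AIM14]{AIM14} S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In \emph{CCC}, 2014.
\bibitem[BS08]{BS08} E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Comput.}, 2008.
\bibitem[Cad88]{Cad88} J.~A. Cadzow. Signal enhancement: a composite property mapping algorithm. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 1988.
\bibitem[CCSW26]{CCSW26} D. Cai, X. Chen, X. Shao, and Y. Wang. Improved algorithms for learning Fourier-sparse signals. arXiv:2608.06385, 2026.
\bibitem[CFP03]{CFP03} M.~T. Chu, R.~E. Funderlic, and R.~J. Plemmons. Structured low rank approximation. \emph{Linear Algebra Appl.}, 2003.
\bibitem[CKPS16]{CKPS16} X. Chen, D.~M. Kane, E. Price, and Z. Song. Fourier-sparse interpolation without a frequency gap. In \emph{FOCS}, 2016.
\bibitem[Din07]{Din07} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 2007.
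\bibitem[Erd55]{Erd55} P. Erd\H{o}s. On consecutive integers. \emph{Nieuw Arch. Wisk.}, 1955.
\bibitem[Fie84]{Fie84} M. Fiedler. Hankel and Loewner matrices. \emph{Linear Algebra Appl.}, 1984.
\bibitem[FKT15]{FKT15} D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In \emph{COLT}, 2015.
\bibitem[FPST13]{FPST13} M. Fazel, T.~K. Pong, D. Sun, and P. Tseng. Hankel matrix rank minimization with applications to system identification and realization. \emph{SIAM J. Matrix Anal. Appl.}, 2013.
\bibitem[GG11]{GG11} N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM J. Matrix Anal. Appl.}, 2011.
\bibitem[GKO95]{GKO95} I. Gohberg, T. Kailath, and V. Olshevsky. Fast Gaussian elimination with partial pivoting for matrices with displacement structure. \emph{Math. Comp.}, 1995.
\bibitem[Glo84]{Glo84} K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Internat. J. Control}, 1984.
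\bibitem[GU22]{GU22} J. Gillard and K. Usevich. Hankel low-rank approximation and completion in time series analysis and forecasting: a brief review. arXiv:2206.05103, 2022.
\bibitem[IP01]{IP01} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 2001.
\bibitem[IPZ01]{IPZ01} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 2001.
\bibitem[KLM$^+$23]{KLM23} M. Kapralov, H. Lawrence, M. Makarov, C. Musco, and K. Sheth. Toeplitz low-rank approximation with sublinear query complexity. In \emph{SODA}, 2023.
\bibitem[KMS25]{KMS25} M. Kapralov, C. Musco, and K. Sheth. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418, 2025.
\bibitem[KPP21]{KPP21} H. Knirsch, M. Petz, and G. Plonka. Optimal rank-1 Hankel approximation of matrices: Frobenius norm, spectral norm, and Cadzow's algorithm. \emph{Linear Algebra Appl.}, 2021.
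\bibitem[MS24]{MS24} C. Musco and K. Sheth. Sublinear time low-rank approximation of Toeplitz matrices. arXiv:2404.13757, 2024.
\bibitem[Nat95]{Nat95} B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 1995.
\bibitem[OSS14]{OSS14} G. Ottaviani, P.-J. Spaenlehauer, and B. Sturmfels. Exact solutions in structured low-rank approximation. \emph{SIAM J. Matrix Anal. Appl.}, 2014.
\bibitem[PY91]{PY91} C.~H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.}, 1991.
\end{thebibliography}

\end{document}
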